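\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathcal{C}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\SARW}{\textsc{SARW}\xspace}
\newcommand{\LERW}{\textsc{LERW}\xspace}
\newcommand{\REJ}{\textsc{Reject}\xspace}
\newcommand{\KeepFirst}{\textsc{KeepFirst}\xspace}
\newcommand{\MaxEntropy}{\textsc{MaxEntropy}\xspace}
\newcommand{\Terminate}{\textsc{Terminate}\xspace}

\title{A coupling proof that iterated autocomplete converges}
\author{Claude}
\date{Autonomous unpublished manuscript}

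\begin{document}
\maketitle

\begin{abstract}
We study what happens when the autocomplete model for ranked choice elections is repeatedly retrained on its own ballots. For four generation rules, Duchin and Tapp proved that stopping weights never fall, that the fixed points are the acyclic matrices, and that all limit points of an orbit are acyclic. For one of the rules they showed that the orbit converges. We give a short proof of their theorem that handles all the rules at once. It couples the symbol that the random walk first proposes after a candidate with the symbol that follows that candidate on the finished ballot. The coupling shows that a row of the matrix moves by at most a constant times the gain in its stopping weight, and these gains telescope. As a result, the orbit converges under every rule.
\end{abstract}

\noindent\textbf{Keywords:} ranked choice, Markov chains, coupling

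\section{Introduction}

A ranked ballot can be read as a string of candidate names. The {\em autocomplete model} of Duchin and Tapp~\cite{DT} summarizes an election by its {\em succession matrix} $M$, which says how often one name comes directly after another, and it produces new ballots by running the random walk with those transition probabilities. A walk can repeat a name and a ballot cannot, so a rule $R$ is needed for handling repeats. The ballots that come out then have their own succession matrix $\Phi_R(M)$, usually different from $M$.

This raises two questions:
\begin{itemize}
\item How far is $\Phi_R(M)$ from $M$?
\item Where does the orbit $M,\Phi_R(M),\Phi_R^2(M),\dots$ go?
\end{itemize}
The iteration theorem of \cite[Theorem~9]{DT} addresses the second question. We show that it follows in a few lines from one inequality that answers the first.

\subsection{Related work}

The only earlier proof that we know is the one in Appendices B and D of~\cite{DT}. It shows that stopping weights rise by a separate argument for each rule, using the stationary distribution in the case of loop erasure, and then goes through the rules again for strictness. Next it proves that $\Phi_R$ is continuous, by rational formulas for two rules and by uniform approximation for the other two. Limit points are then identified by a subsequence argument. Convergence for the \Terminate rule comes from a further property, that every matrix entry is monotone along the orbit. For the other rules, uniqueness of the limit is supported by experiments and left unproved, apart from an exact solution for the self-avoiding rule with two candidates.

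We keep several ideas from that proof. Duchin and Tapp measure progress by the stopping weights, and they force a repeat at a candidate by entering a cycle just after that candidate. Their argument for the \KeepFirst rule conditions on a first visit and lets the walk stop right after a repeat, and their two-candidate solution contains a telescoping sum. What we add is the coupling in Proposition~\ref{prop:coupling}, which controls an entire row of the matrix.

The general tools are classical. Bounding the distance between two distributions by the chance that coupled samples disagree is explained in \cite[Chapter~4]{LP}. The condition that each step of an orbit is bounded by the change in a potential is familiar from Caristi's fixed point theorem~\cite{Caristi}, although we do not need that theorem. Loop-erased walk is due to Lawler~\cite{Lawler}. Retraining on generated output has also been studied for language models: see Suresh, Thangaraj, and Khandavally~\cite{STK} for the losses caused by finite samples, and Riis~\cite{Riis} for fixed points of $n$-gram recursions. In our setting there is no sampling error, and all of the motion comes from the treatment of repeats.

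\subsection{Contributions}

\begin{enumerate}
\item We prove a one-step inequality for $\Phi_R$ by a single argument that covers every random-walk rule (\S\ref{sec:coupling}).
\item We deduce the full iteration theorem (\S\ref{sec:iteration}). The proof needs no case analysis over the rules, no stationary distribution, no continuity of $\Phi_R$, and no subsequences. It also gives a unique limit under all four rules (Theorem~\ref{thm:main}).
\item We recover the other theorem of~\cite{DT}, on ballot statistics, and we extend convergence to the rejection rule (\S\ref{sec:further}).
\end{enumerate}
The proof of the main theorem is complete at the end of \S\ref{sec:iteration}, and it uses no result from~\cite{DT}.

\section{Preliminaries}\label{sec:prelims}

\paragraph{Ballots}
Let $\C$ be a finite set of candidates, and let $\C^\star=\C\cup\{\star\}$. A {\em ballot} is a nonempty string of distinct candidates, read with the symbol $\star$ at both ends. Suppose a random ballot mentions each candidate with positive probability. Its {\em succession matrix} has $(i,j)$ entry
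\[
\P(\text{$j$ comes directly after $i$}\mid\text{$i$ appears}),\qquad i,j\in\C^\star .
\]
In particular, the $\star$ row is the law of the first name. A {\em profile} is a finite multiset of ballots, and its succession matrix is that of a uniformly chosen member. It is {\em ordered} if a single total order on $\C$ agrees with all its ballots.

\paragraph{Matrices}
Throughout, $M=(m_{ij})$ is a row-stochastic matrix on $\C^\star$ with zero diagonal.\footnote{Every succession matrix has zero diagonal. One may allow $m_{ii}>0$ for candidates in the starting matrix, counting loops as cycles of length one. Loops vanish after one step, and the only change to Theorem~\ref{thm:main} is that ``ordered'' no longer implies ``acyclic'' for the starting matrix itself.} Candidate $i$ has {\em stopping weight} $T_i=T_i(M)=m_{i\star}$, and $M$ is {\em two-sided} when $m_{\star i}$ and $T_i$ are positive for all $i\in\C$. By a {\em cycle} we mean a simple directed cycle $\gamma$ on candidates. Its {\em weight} $w_M(\gamma)$ is the product of the entries of $M$ along its edges, and $M$ is {\em acyclic} when all cycles have weight zero.

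\paragraph{Runs}
The five random-walk rules of~\cite{DT} can be described by one procedure, which we call a {\em run}. Let $M$ be two-sided. A walker starts at $\star$ with a blank ballot, and at each step it draws a {\em proposal} $j$ from the row of $M$ for its current position. If $j=\star$, the run ends. If $j$ is a candidate not on the ballot, then $j$ is appended and the walker moves to $j$. Otherwise there is a {\em collision}, which is resolved as in Table~\ref{tab:rules}.\footnote{The definition of \SARW in~\cite{DT} also stops the walk when no unused candidate is available. This gives the same ballot, because such a walker eventually proposes $\star$.} The stopping weights are positive, so a run ends with probability one.

\begin{table}[htb]\centering
\begin{tabular}{|l|ll|}
\hline
rule & ballot & walker\\ \hline\hline
\Terminate & unchanged & run ends\\
\SARW (self-avoiding) & unchanged & stays in place\\
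\KeepFirst & unchanged & moves to $j$\\
\LERW (loop-erased) & names after $j$ erased & moves to $j$\\ \hline
\REJ & all names erased & run ends\\ \hline
\end{tabular}
\caption{The response of each rule to a proposal $j$ that is already on the ballot. The main theorem concerns the first four rules, which never erase the first name.}\label{tab:rules}
\end{table}

The feature of the table that matters is this: {\em a collision replaces the ballot by an initial segment of itself, possibly the whole, and if the run goes on, the walker is at a candidate on that segment.}

We define $\Phi_R(M)$ to be the succession matrix of the ballot produced under rule $R$. For \REJ, blank outputs are discarded. Doing so has no effect on the row of a candidate $i$, which is already conditioned on $i$ appearing. Under every rule the one-name ballot $i$ has probability at least $m_{\star i}T_i>0$, so $\Phi_R(M)$ is defined and is again two-sided.

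\section{Departures and coupling}\label{sec:coupling}

In this section $M$ is two-sided and $R$ is any of the five rules. When the walker first reaches a candidate $i$, that name has just been appended, so it is last on the ballot. We follow the fate of the next proposal.

\begin{definition}[Departure, loss]
In a run that reaches candidate $i$, the {\em departure} from $i$ is the first proposal drawn at $i$. It is {\em lost} if it is a collision, or if it is appended and at some later step erased. (A departure to $\star$ is never lost.) Put
\[
d_i=d_i(M)=\P(\text{the departure from $i$ is lost}\mid\text{the run reaches $i$}).
\]
\end{definition}

\begin{example}
The proposals $A,B,C,B,D,\star$ give the ballot $ABCD$ under \KeepFirst and $ABD$ under \LERW. The departure from $C$ is a collision, so it is lost under both rules. The departure from $B$ is $C$, which survives under \KeepFirst and is lost under \LERW.
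\end{example}

Losses come from cycles. Until the first collision the ballot is the path of the walker, so that collision closes a cycle of positive weight. Hence
\begin{equation}\label{eq:acyclic}
\text{if $M$ is acyclic, then there are no collisions and every $d_i$ is $0$.}
\end{equation}
Conversely, let $i\to j$ be an edge of a cycle $\gamma$. With probability $m_{\star j}w_M(\gamma)$, the run begins with $j$, follows $\gamma$ to $i$, and proposes $j$. Such a run reaches $i$ and loses its departure, so
\begin{equation}\label{eq:cycle}
d_i\ \ge\ m_{\star j}\,w_M(\gamma).
\end{equation}

\begin{proposition}[One-step inequality]\label{prop:coupling}
Let $M'=\Phi_R(M)$, with entries $m'_{ij}$ and stopping weights $T'_i$, and let $0<\eps\le\min_k T_k$. Then for all $i\in\C$ and $j\in\C^\star$,
\begin{equation}\label{eq:key}
|m'_{ij}-m_{ij}|\ \le\ d_i\ \le\ \frac{T'_i-T_i}{\eps^2}.
\end{equation}
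\end{proposition}

\begin{proof}
Condition on the run reaching $i$. The departure $J$ from $i$ is distributed as row $i$ of $M$. If $i$ is on the finished ballot, let $K\in\C^\star$ be the symbol after it. If not, draw $K$ independently from row $i$ of $M'$. In either case $K$ is distributed as row $i$ of $M'$. In the first case this is the definition of $M'$, since only a run that reaches $i$ can put $i$ on the ballot.

Unless the departure is lost, $K=J$. Thus $|\P(K=j)-\P(J=j)|\le d_i$, which is the left inequality. Also $J=\star$ forces $K=\star$, so
\begin{equation}\label{eq:gain}
T'_i-T_i=\P(K=\star,\ J\ne\star)\ \ge\ 0 .
\end{equation}

Suppose the departure is lost, and look at the run just after the collision at which this first happens. Then $J\ne\star$, and the ballot is an initial segment of the one held on first reaching $i$. So $i$ is either last or absent. Whatever the history, this ballot is final with probability at least $\eps$, since either the run has just ended or the next proposal is $\star$ with probability at least $\eps$. When it is final, $K=\star$ with probability $1$ if $i$ is last, and with probability $T'_i\ge T_i\ge\eps$ if $i$ is absent. The probability in \eqref{eq:gain} is therefore at least $\eps^2d_i$.
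\end{proof}

\section{Iteration dynamics}\label{sec:iteration}

The following is \cite[Theorem~9]{DT}, with convergence asserted for all four rules instead of \Terminate alone.

\begin{theorem}\label{thm:main}
Fix $R\in\{\Terminate,\SARW,\KeepFirst,\LERW\}$ and a two-sided matrix $M$.
\begin{enumerate}
\item Passing from $M$ to $\Phi_R(M)$ preserves the $\star$ row and lowers no stopping weight. It strictly raises the stopping weight of each candidate on a cycle of positive weight.
\item The following are equivalent: $\Phi_R(M)=M$; the matrix $M$ is acyclic; all profiles that $M$ can generate are ordered.
\item The orbit $M_n=\Phi_R^n(M)$ converges. Its limit is two-sided and acyclic, so it is fixed by $\Phi_R$ and generates only ordered profiles.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\eps=\min_kT_k(M)$.

(1) The first name is never erased, so the $\star$ row is preserved. By \eqref{eq:key} the weight $T_i$ rises by at least $\eps^2d_i\ge0$, and by \eqref{eq:cycle} this is positive when $i$ is on a cycle of positive weight.

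(2) If $M$ is acyclic, then \eqref{eq:acyclic} and \eqref{eq:key} show that the candidate rows are preserved too, so $M$ is fixed. Every ballot is then a path of positive edges, so it agrees with any total order in which those edges point forward. If instead some cycle has positive weight, then $M$ is not fixed, by part~(1). Each edge $i\to j$ of the cycle occurs as the ballot $ij$ with probability at least $m_{\star i}m_{ij}T_j>0$, and no total order agrees with all these ballots.

(3) By part~(1), every $M_n$ has the $\star$ row of $M$ and stopping weights at least $\eps$. So \eqref{eq:key} holds with the same $\eps$ at every step, and its right side telescopes:
\begin{equation}\label{eq:sum}
\sum_{n\ge0}\bigl|(M_{n+1})_{ij}-(M_n)_{ij}\bigr|\ \le\ \sum_{n\ge0}d_i(M_n)\ \le\ \frac1{\eps^2}
\qquad(i\in\C,\ j\in\C^\star).
\end{equation}
Hence $M_n$ converges, and the limit $M_\infty$ is two-sided. For any cycle $\gamma$ and any edge $i\to j$ of $\gamma$, \eqref{eq:cycle} and \eqref{eq:sum} give $m_{\star j}\,w_{M_n}(\gamma)\le d_i(M_n)\to0$. Thus $M_\infty$ is acyclic, and part~(2) applies to it.
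\end{proof}

\section{Ballot statistics and rejection}\label{sec:further}

We record two more consequences of the one-step inequality. A profile has {\em full circulation} if its succession matrix $M$ is two-sided and each candidate is on a cycle of positive weight. The \MaxEntropy method of~\cite{DT} samples from the ballot distribution of greatest entropy among those with succession matrix $M$. The next statement is \cite[Theorem~6]{DT}.

\begin{corollary}[Ballot statistics]\label{cor:stats}
Compare a full-circulation profile $P$ with the ballots generated from its succession matrix.
\begin{enumerate}
\item Each of the five random-walk rules strictly raises every stopping weight.
\item \MaxEntropy preserves the stopping weights and the mean ballot length.
\item \Terminate, \KeepFirst, and \LERW strictly lower the mean length.
\item \SARW and \REJ lower the mean length for some $P$ and raise it for others.
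\end{enumerate}
\end{corollary}

Part~(1) is immediate from \eqref{eq:cycle} and \eqref{eq:key}. The other parts need only a count of visits and two examples, which we give in Appendix~\ref{app:stats}.

The \REJ rule is left out of Theorem~\ref{thm:main} because it changes the $\star$ row. For this rule, Duchin and Tapp show that a limit point has no positive cycle reachable from $\star$ \cite[Appendix~D.3]{DT}. The coupling gives more.

\begin{corollary}[Limits under rejection]\label{cor:reject}
Under \REJ, the orbit of a two-sided matrix converges to an acyclic matrix.
\end{corollary}

The reason is that the $d_i$ also bound the chance of rejection, and hence the motion of the $\star$ row; see Appendix~\ref{app:reject}. We do not claim that this limit is two-sided.

\section{Conclusion}

A row of the succession matrix changes only when departures are lost, and a fixed fraction of every loss turns into stopping weight. Stopping weights cannot exceed one, so the total loss along an orbit is finite. This one fact makes the orbit converge and removes its cycles.

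The argument does not identify which acyclic matrix is reached. Duchin and Tapp determine the surviving order for two candidates under \Terminate and \SARW, and they propose a heuristic for larger elections. Since the limit exists under every rule, predicting its order from the starting matrix is a well-posed problem for each of them.

\appendix

\section{Details on ballot length}\label{app:stats}

Parts (2) and (3) below follow the reasoning of~\cite{DT}. The examples for part~(4) differ from theirs and are arranged to have full circulation.

\begin{proof}[Proof of Corollary~\ref{cor:stats}, parts (2)--(4)]
(2) Let $M$ be the succession matrix of $P$, let $\widehat M$ be its candidate block, and let $a=(m_{\star j})_{j\in\C}$. Take any random ballot with succession matrix $M$, and let $\mu$ be the row vector of the probabilities that it mentions each candidate. Every mention has exactly one predecessor, so $\mu=a+\mu\widehat M$. The row sums of $\widehat M$ are less than one, so $\mu=\sum_{k\ge0}a\widehat M^k$. The mean length $\sum_j\mu_j$ therefore equals the expected number of names in an excursion of the Markov chain $M$ from $\star$ back to $\star$. In particular it depends only on $M$, as do the stopping weights, and \MaxEntropy preserves $M$ by definition.

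(3) These three rules obtain the ballot by deleting names from such an excursion. They delete at least one whenever the excursion has a repeat, which under full circulation has positive probability.

(4) The profile $\{AB,BA\}$ has full circulation and mean length $2$. Both rules sometimes output a single name, so they lower the mean length.

For an increase, let $Z$ be a string $C_1\cdots C_{60}$ of further candidates, and let $Q=\{A,\ BA,\ ABZ,\ Z\}$. This profile has mean length $125/4$. Its succession matrix has
\[
m_{\star A}=\tfrac12,\quad m_{\star B}=m_{\star C_1}=\tfrac14,\quad
m_{A\star}=\tfrac23,\quad m_{AB}=\tfrac13,\quad m_{BA}=m_{BC_1}=\tfrac12,
\]
and weight $1$ on each edge of $C_1\to\dots\to C_{60}\to\star$. The excursions without repeats are $A$, $BA$, $ABZ$, $BZ$, $Z$, with probabilities $\frac8{24},\frac2{24},\frac2{24},\frac3{24},\frac6{24}$.

Let $P_N$ consist of $N$ copies of $Q$ and one copy of every two-name ballot. It has full circulation, and its matrix and mean length tend to those of $Q$ as $N\to\infty$. Under either rule, the probabilities of $ABZ$, $BZ$, and $Z$ are rational functions of the matrix entries. Their denominators do not vanish at the matrix of $Q$: the acceptance probability for \REJ is $\frac{21}{24}$, and the normalizing factors for \SARW are $1$ or $\frac12$. So the total probability of these three ballots tends to $\frac{11}{21}$ under \REJ and to $\frac16+\frac18+\frac14=\frac{13}{24}$ under \SARW. Each has length at least $60$, and
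\[
60\cdot\tfrac{13}{24}\ >\ 60\cdot\tfrac{11}{21}\ >\ \tfrac{125}4 .
\]
Thus both rules raise the mean length of $P_N$ for large $N$.
\end{proof}

\section{Details on rejection}\label{app:reject}

\begin{proof}[Proof of Corollary~\ref{cor:reject}]
Every $M_n$ is two-sided, and by \eqref{eq:key} the stopping weights never fall. So \eqref{eq:sum} holds as before, and the candidate rows converge.

Under \REJ, a run that reaches $i$ loses its departure from $i$ exactly when the run ends in a collision. Every run reaches some candidate, so the probability $r_n$ that a run of $M_n$ is discarded is at most $\sum_i d_i(M_n)$. The $\star$ row of $M_{n+1}$ is the law of the first proposal, conditioned on an event of probability $1-r_n$. It therefore differs from the $\star$ row of $M_n$ by at most $r_n$ in each entry. Since $\sum_nr_n<\infty$ by \eqref{eq:sum}, the $\star$ row converges too.

Finally, let $i$ lie on a cycle $\gamma$. A walker that has just reached $i$ and keeps following $\gamma$ must collide, at the latest when it proposes $i$ again. Hence $w_{M_n}(\gamma)\le d_i(M_n)\to0$, and the limit is acyclic.
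\end{proof}

\end{document}
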